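# Did Your Agent Really Succeed? The Budget Complexity of Online Predictive Bounds with Noisy Auditors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online upper predictive bounds on an agent's *time-to-success* when the auditors that detect success make mistakes. The evaluator pays for agent steps and may adaptively buy verdicts from any collection of auditors with known prices and error laws. We determine the budget needed for calibrated, efficient bounds, up to an absolute constant in the exponent. One formula covers every such collection, and an explicit method, SIEVE, attains it on adversarial task streams. For bounds of up to $D$ steps, one noisy pass/fail auditor forces a budget of $\exp(\Theta(D^{1/3}))$. A panel of independent auditors has a sharp threshold at $\log D/\mathrm{KL}$ members. Below it the budget is stretched-exponential, with an exponent that we compute. Above it, noise costs only a constant factor. We also determine, up to constants, how many trusted checks must accompany a cheap auditor.

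## 1 Introduction

An agent's run is usually declared successful by something that can be wrong, such as a flaky test or an LLM judge. Lotan, Feldman and Romano (2026) showed how to calibrate an *upper predictive bound* (UPB) on the time-to-success, online and under a budget. Their method, PROBE, assumes a reliable auditor, and they name robustness to incorrect verdicts as an important open direction.

This problem is harder than ordinary label noise. A bound $U$ is violated when $U$ consecutive steps all fail, so auditor errors accumulate along the trajectory. For example, an auditor that independently passes 2% of failed steps will pass at least one of 200 failed steps with probability 98%. A calibrator that trusts it sees almost no violations of a 200-step bound.

An organization in this position has several ways to spend its budget. It can run more tasks and correct the verdicts statistically, consult further judges on doubtful steps, or pay for human review. Each choice can depend on everything observed so far.

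We therefore ask: *First, how much budget do **valid and efficient** bounds require when success is observed with noise? Second, how should that budget be divided between **running** the agent and **auditing** it?*

### 1.1 Our Contribution

We introduce *Smoothed Inclusion–Exclusion of VErdicts* (SIEVE) and prove a matching lower bound.

- **The budget for every collection of auditors:** An explicit quantity $L$ determines the optimal budget as $De^{\Theta(L)}$ (Theorems 1 and 2). SIEVE attains it by applying one fixed test to each audited step. The lower bound allows arbitrary adaptivity across auditors, steps and tasks.
- **A sharp threshold for panels:** The noiseless budget is attainable with slightly more than $\log D/\mathrm{KL}$ independent verdicts available per step. With slightly fewer, no polynomial budget suffices (Theorem 4).
- **The number of trusted checks:** With a cheap auditor of false-pass rate $f$, accuracy $\varepsilon$ takes $\Theta(fD/\varepsilon^2)$ trusted checks, unless the number of agent steps is stretched-exponential (Theorem 5).

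### 1.2 Problem Setup

Tasks arrive in rounds $t=1,\dots,T$, and runs are capped at $D\ge4$ steps. Let $Y_t(k)\in\{0,1\}$ indicate whether step $k$ is truly successful when the agent is always told to continue. The time-to-success is
$$T_t=\min\{k\le D:Y_t(k)=1\},\qquad \min\varnothing=\infty .$$
The labels are arbitrary and may depend on all earlier rounds. In particular, an agent that continues after a success may undo it.

The evaluator learns about labels only through finitely many auditors, whose verdicts take countably many values and are hidden from the agent.

**Assumption 1 (Known verdict laws).** Given the labels and the earlier rounds, the verdict vectors of different steps are independent. The vector of a step with label $y$ has a known law $P_y$.

Verdicts on the same step may be arbitrarily dependent. An agent step costs 1, and each auditor has a nonnegative price per verdict. We call the laws and prices a *menu*. A procedure may pause and resume any task that has arrived, and may buy any verdict on any step already run. As in the experiments of Lotan et al., users supply no free steps.

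Each task comes with a nondecreasing, right-continuous predictor $q_t:[0,1)\to\{0,\dots,D\}$. We extend it by $0$ for $a<0$ and by $\infty$ for $a\ge1$. Before task $t$ runs, the procedure picks a level $a_t$ and issues $U_t=q_t(a_t)$. Put
$$b_t=\min\{a\in[0,1]:T_t\le q_t(a)\},\qquad e_t=\mathbf 1\{T_t>U_t\}=\mathbf 1\{a_t<b_t\}.$$

Fix a target miscoverage $\alpha\in(0,1)$. Coverage alone can be met by mixing the bounds $0$ and $\infty$. We therefore also require efficiency in the usual pinball loss $\ell_t(a)=\alpha(a-b_t)+(b_t-a)_+$. A procedure is **$\varepsilon$-calibrated** if, on every stream,
$$\mathbb E\Big|\frac1T\sum_{t}e_t-\alpha\Big|\le\varepsilon
\quad\text{and}\quad
\frac1T\,\mathbb E\Big[\sum_t\ell_t(a_t)-\min_a\sum_t\ell_t(a)\Big]\le\varepsilon. \tag{1}$$
The **budget complexity** $B^*$ is the infimum of the worst-case expected total cost, over horizons $T$ and $\varepsilon$-calibrated procedures. Throughout, $\lambda=\log(1/\varepsilon)\ge1$.

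## 2 Background

Adaptive conformal inference (ACI) updates $a_{t+1}=a_t+\eta(e_t-\alpha)$, which is gradient descent on $\ell_t$ (Gibbs and Candès, 2021, 2024). PROBE observes $e_t$ on a random subset of rounds and applies inverse-probability weights, as in label-efficient prediction (Cesa-Bianchi et al., 2005). In our setting,
$$e_t=\prod_{k\le U_t}\big(1-Y_t(k)\big)\qquad(U_t\le D)$$
remains hidden even on rounds that are run in full.

Estimating the probability of the all-zero string from noisy samples is the core of *population recovery* (Dvir et al., 2012; Moitra and Saks, 2013). The closest results to ours are due to Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017). They show that the sample complexity is polynomial in $1/\varepsilon$ under erasures and $\exp(\Theta(D^{1/3}\lambda^{2/3}))$ under bit flips. O'Donnell and Sharma (2025) extend the upper bound to asymmetric flips.

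These works treat particular channels, observed passively. Budget allocation calls for a theory of arbitrary channels that the evaluator chooses adaptively and pays for.

## 3 Proposed Method

### 3.1 Tests and Their Skill

A *test* $\sigma$ is a possibly randomized rule that sequentially buys verdicts on one step. Its *record* $h$ lists the verdicts bought, and $P_y(h)$ is the probability that those verdicts take the listed values. We charge a test its price per step along a trajectory with one success:
$$\operatorname{cost}(\sigma)=\mathbb E_0[\text{price}]+\mathbb E_1[\text{price}]/D .$$

Suppose a step succeeds with probability $p\in(0,1/2]$. Write
$$P_p=(1-p)P_0+pP_1,\qquad \pi(h)=\frac{pP_1(h)}{P_p(h)},\qquad \psi(h)=\frac{P_1(h)-P_0(h)}{P_p(h)} .$$
Thus $\pi$ is the posterior probability of success. The *skill* of the test is its Brier skill score
$$S_\sigma(p)=\frac{\operatorname{Var}_p\pi}{p(1-p)}=p(1-p)\,\mathbb E_p\psi^2\in[0,1].$$
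Since $\mathbb E_p\pi=p$ and $\operatorname{Cov}_p(Y,\pi)=\operatorname{Var}_p\pi$, the skill $S=S_\sigma(p)$ satisfies
$$\mathbb E_0\pi=p(1-S),\qquad \mathbb E_1\pi=p+(1-p)S. \tag{2}$$
Running $\sigma$ with probability $u$, and otherwise buying nothing, multiplies both skill and cost by $u$. We call this *dilution*.

### 3.2 Adaptive Calibration under Noisy Verdicts

To audit a bound $U\le D$, we run steps $1,\dots,U$ and apply $\sigma$ independently to each. By (2), the statistic $g_k=(\pi(h_k)-\mathbb E_0\pi)/S$ is unbiased for $Y(k)$. The product $\prod_k(1-g_k)$ is then unbiased for the coverage error, but its variance can be exponential in $U$.

We damp its inclusion–exclusion expansion with the Poisson smoothing of Orlitsky, Suresh and Wu (2016):
$$\bar e=\sum_{I\subseteq\{1,\dots,U\}}(-1)^{|I|}\;\mathbb P\big(\mathrm{Poisson}(s)>|I|\big)\prod_{k\in I}g_k . \tag{3}$$
This can be computed in $O(U^2)$ operations. Successful steps may be expensive to test, so after step $k$ we halt with probability $\delta\pi(h_k)$. The audit returns $\hat e=0$ if it halts and $\hat e=\bar e$ otherwise. Its parameters are
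$$s=2\log\frac8\varepsilon,\qquad V=\exp\Big(\frac{DpS}{4}+\frac{4s}{S}\Big),\qquad \delta=\frac{\varepsilon^2}{64(V+Dp)} . \tag{4}$$
SIEVE audits a random subset of rounds and feeds the reweighted $\hat e$ to ACI (Algorithm 1).

### 3.3 Noise-Informed Budget Allocation

We choose $(\sigma,p)$ to come within a factor of two of
$$\boxed{\,L=\inf_{\sigma,\;0<p\le1/2}\Big\{\log\big(1+\operatorname{cost}(\sigma)\big)+D\,p\,S_\sigma(p)+\frac{\lambda}{S_\sigma(p)}\Big\}.\,} \tag{5}$$
The three terms pay for verdicts, for false alarms on failed steps, and for missed successes.

### 3.4 Theoretical Guarantees

**Theorem 1 (Coverage and budget validity).** There is an absolute constant $C$ such that, for every menu and every $T\ge e^{CL}$, SIEVE is $\varepsilon$-calibrated. Its conditional expected cost in each round is at most $De^{CL}/T$. Hence $B^*\le De^{CL}$.

SIEVE therefore meets the prefix budget constraint of Lotan et al. with $C_{\rm task}=De^{CL}/T$.

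**Theorem 2 (Budget optimality).** There are an absolute constant $c>0$ and a number $\varepsilon_0(\alpha)>0$ such that, for every menu and every $\varepsilon\le\varepsilon_0$,
$$B^*\ge D\exp\big(c\min\{L,\sqrt{D\lambda}\}\big).$$
The bound holds already on i.i.d. streams. It also applies to deciding, with error probabilities below $1/4$, whether the fixed bound $D$ has miscoverage $\alpha-9\varepsilon$ or $\alpha+9\varepsilon$.

Together, the theorems give
$$\log(B^*/D)\asymp L\qquad\text{whenever }L\le\sqrt{D\lambda}.$$
For fixed $\varepsilon$ and any fixed menu with $P_0\ne P_1$, this condition holds for all large $D$. Indeed, buying every verdict gives skill at least $p\|P_1-P_0\|_1^2/2$. Diluting to that skill at $p=D^{-1/3}$ shows $L=O(D^{1/3})$.

The proofs are in Appendix B.

## 4 Three Auditing Settings

Throughout this section, $\varepsilon\le\varepsilon_0(\alpha)$.

**Corollary 3 (One auditor).** Consider one free auditor with skill $S(p)$. If $p_*\le1/2$ solves $Dp\,S(p)^2=\lambda$, then $\log(B^*/D)\asymp\lambda/S(p_*)$, with absolute constants. In particular, the following rates hold as $D\to\infty$ with the auditor and $\varepsilon$ fixed.

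| Auditor | Order of $\log(B^*/D)$ |
|---|---|
| $0<\chi^2=\chi^2(P_1\Vert P_0)<\infty$ | $(D\lambda^2/\chi^2)^{1/3}$ |
| $P_1(dP_1/dP_0>z)\asymp z^{-u}$ as $z\to\infty$, with $0<u<1$ | $\lambda(D/\lambda)^{u/(1+2u)}$ |
| With probability $r>0$, a success yields a verdict impossible under failure | $\lambda/r$ |

The first and last rows contain the known bit-flip and erasure rates, up to constants in the exponent. The middle row shows that every power of $D$ between $0$ and $1/3$ occurs.

Next, consider a *panel* of $m$ auditors of price 1 whose verdicts are i.i.d. given the label. Assume that the log-likelihood ratio $W$ of one verdict is bounded and not identically zero. Put $\mathrm{KL}=\mathbb E_1W$ and $\varphi(u)=\log\mathbb E_1e^{uW}$.

**Theorem 4 (Panel threshold).** Fix $\beta>0$ and let $m=\lfloor\beta\log D\rfloor$.

1. If $\beta\,\mathrm{KL}>1$, then $B^*=\Theta(D/\varepsilon^2)$ for all large $D$. The constants depend only on $\alpha$, $\beta$ and the auditor.
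2. If $\beta\,\mathrm{KL}<1$ and $\varepsilon$ is fixed, then $B^*=\exp(D^{\,\xi+o(1)})$, where
$$\xi=\max_{0\le u\le1}\frac{u-\beta\varphi(u)}{1+2u}\in(0,1/3).$$

In the first regime, a failed step receives only $O(1)$ verdicts on average. The rest of the panel is rarely consulted, but part 2 shows that it must be available.

Finally, consider a free pass/fail auditor that passes failed steps with probability $f\in[1/D,1/2]$ and successful steps with probability $r\ge2/3$. A second, *trusted* auditor reveals the label.

**Theorem 5 (Trusted checks).** Some $\varepsilon$-calibrated procedure uses $O(D/\varepsilon^2)$ agent steps and $O(fD/\varepsilon^2)$ trusted checks in expectation. Conversely, there is $c=c(\alpha)>0$ such that any $\varepsilon$-calibrated procedure using at most $B$ steps and $G$ trusted checks in expectation satisfies
$$G\ge\frac{c\,fD}{\varepsilon^2}\qquad\text{or}\qquad B\ge\frac{c\,D}{\varepsilon^2}\exp\big(c(fD)^{1/3}\big).$$

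Reviewing the passed steps of $O(\varepsilon^{-2})$ trajectories is thus optimal up to a constant. In the worst case, cheap verdicts on additional trajectories cannot reduce the order of the review effort until there are stretched-exponentially many of them.

## 5 Discussion

Under auditor noise, the budget is governed by the skill of a test when successes are rare. One stationary test, repeated at every audited step, is optimal up to the constant in the exponent.

We have not optimized that constant, and the two bounds are numerically far apart. The upper bounds rely on known verdict laws and independence across steps, while the lower bounds persist in any larger model. The hard streams use successes that do not last, as with independent retries. If success is known to be permanent, testing step $U$ alone gives the unbiased feedback $1-g_U$. Unknown or state-dependent error laws remain to be studied.

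# Supplementary Materials

## A Algorithms

**Algorithm 1 (SIEVE).** Take $(\sigma,p)$ from Section 3.3 and $V$ from (4). Set
$$N=144V/\varepsilon^2,\qquad \gamma=N/T,\qquad \Gamma^2=4V/\gamma,\qquad \eta=1/(\Gamma\sqrt T),\qquad a_1=0.$$
For $t=1,\dots,T$:

1. Issue $U_t=q_t(a_t)$.
2. If $a_t<0$, set $\tilde e_t=1$. If $a_t\ge1$, set $\tilde e_t=0$.
3. Otherwise, with probability $\gamma$, audit $U_t$ and set $\tilde e_t=\hat e/\gamma$. With the remaining probability, set $\tilde e_t=0$.
4. Update $a_{t+1}=a_t+\eta(\tilde e_t-\alpha)$.

## B Theory

### B.1 Proof of Theorem 1: Coverage and Budget Validity

**Lemma 6 (From audits to calibration).** Suppose that, for every label sequence and every $U\le D$, an audit has bias at most $\varepsilon/2$ for $\mathbf 1\{T_t>U\}$, second moment at most $V$, where $V\ge1$, and expected cost at most $A$. If $T\ge N$, then Algorithm 1 with this audit is $\varepsilon$-calibrated and has expected cost at most $NA/T$ per round.

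*Proof.* The cost claim is immediate. Put $d_t=\tilde e_t-e_t$, which vanishes unless $a_t\in[0,1)$. Condition on the past and on the current task and its labels. Then $d_t$ has mean at most $\varepsilon/2$ in absolute value. Both $d_t$ and $\tilde e_t-\alpha$ have second moment at most $2V/\gamma+2\le\Gamma^2$. Let $\bar d_t$ be $d_t$ minus its conditional mean. By orthogonality,
$$\mathbb E\Big|\sum_t\bar d_t\Big|\le\Gamma\sqrt T,\qquad \mathbb E\Big|\sum_ta_t\bar d_t\Big|\le\Gamma\sqrt T .$$

Let $\Psi(a)=\operatorname{dist}(a,[0,1])^2$. We have $\Psi(a+z)\le\Psi(a)+\Psi'(a)z+z^2$ and $\Psi'(a_t)(\tilde e_t-\alpha)\le0$. Hence $\mathbb E\Psi(a_{T+1})\le\eta^2\Gamma^2T=1$, so $\mathbb E|a_{T+1}|\le2$. Since $\sum_t(\tilde e_t-\alpha)=a_{T+1}/\eta$,
$$\mathbb E\Big|\sum_t(e_t-\alpha)\Big|\le3\Gamma\sqrt T+\varepsilon T/2 .$$

The minimum in (1) is attained in $[0,1]$. For every $a\in[0,1]$, convexity and the telescoping of $(a_t-a)^2$ give
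$$\sum_t\big(\ell_t(a_t)-\ell_t(a)\big)\le\sum_t(\alpha-e_t)(a_t-a)\le\frac1{2\eta}+\frac\eta2\sum_t(\tilde e_t-\alpha)^2+\sum_td_t(a_t-a).$$
The last sum is at most $\varepsilon T/2+|\sum_t a_t\bar d_t|+|\sum_t\bar d_t|$, uniformly in $a$. The expected regret is therefore also at most $3\Gamma\sqrt T+\varepsilon T/2$. Finally, $3\Gamma\sqrt T=6T\sqrt{V/N}=\varepsilon T/2$. ∎

Conditioning instead on the current task and the observed history gives the same bound for the average conditional coverage studied by Lotan et al.

**Lemma 7 (Smoothed inclusion–exclusion).** If steps $1,\dots,U$ contain $w$ successes, then $|\mathbb E\bar e-\mathbf 1\{w=0\}|\le e^{-s/2}$ and $\mathbb E\bar e^2\le V$.

*Proof.* The inverse Laplace transform of $\zeta^{-j-1}(\zeta-1)^{-1}$ at $s$ is $\sum_{i>j}s^i/i!$. Expanding the product below therefore gives
$$\bar e=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=2/S}\ \prod_{k\le U}\Big(1-\frac{g_k}{\zeta}\Big)\frac{e^{s(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta . \tag{6}$$

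*Bias.* If $w=0$, then (3) gives $\mathbb E\bar e=1-e^{-s}$. If $w\ge1$, the product has mean $(1-1/\zeta)^w$, which cancels the pole at $1$. The integrand decays like $|\zeta|^{-2}$ in vertical strips, so we may move the contour to $\operatorname{Re}\zeta=1/2$. There $|1-1/\zeta|=1$, and
$$|\mathbb E\bar e|\le\frac{e^{-s/2}}{2\pi}\int_{\mathbb R}\frac{dy}{1/4+y^2}=e^{-s/2}.$$

*Second moment.* We have $\operatorname{Var}_pg=p(1-p)/S$. The law of total variance gives
$$(1-p)\operatorname{Var}_0g+p\operatorname{Var}_1g=p(1-p)(1/S-1).$$
Thus $\mathbb E_0g^2\le p/S$ and $\mathbb E_1g^2\le1/S$. On the line $\operatorname{Re}\zeta=2/S$,
$$\mathbb E_1|1-g/\zeta|^2\le1-\frac4{S|\zeta|^2}+\frac1{S|\zeta|^2}\le1,\qquad \mathbb E_0|1-g/\zeta|^2\le1+\frac{pS}4 .$$
By independence, the product in (6) has $L^2$ norm at most $e^{DpS/8}$. Also $|\zeta(\zeta-1)|\ge1+(\operatorname{Im}\zeta)^2$ on this line. Minkowski's inequality yields $\|\bar e\|_2\le e^{DpS/8+2s/S}=\sqrt V$. ∎

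**The effect of halting.** Define the records for all $k\le U$, whether or not the audit reaches them. Given these records, the probability of never halting is $Q=\prod_k(1-\delta\pi(h_k))$. Hence $\mathbb E\hat e=\mathbb E[\bar eQ]$ and $\mathbb E\hat e^2\le V$.

Let $m_k$ be the mean of the $k$th factor of $Q$. That factor has second moment at most $m_k$ and variance at most $\delta(1-m_k)$. Telescoping the difference $\mathbb EQ^2-(\mathbb EQ)^2$ of two products gives
$$\operatorname{Var}Q\le\delta\sum_k(1-m_k)\prod_{j\ne k}m_j\le\delta ,$$
because the sum is the probability that exactly one of several independent events occurs. Therefore $|\operatorname{Cov}(\bar e,Q)|\le\sqrt{V\delta}\le\varepsilon/8$. When $w=0$, (2) gives $\mathbb EQ\ge1-\delta Dp\ge1-\varepsilon/8$. With Lemma 7, the bias of $\hat e$ is at most $3\varepsilon/8$.

**Budget conclusion.** By (2), each tested successful step halts the audit with probability at least $\delta S$. At most $1/(\delta S)$ such steps are tested in expectation, so
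$$A\le D\big(1+\operatorname{cost}(\sigma)\big)/(\delta S).$$
The objective in (5) is at most $2L$ at $(\sigma,p)$. This gives $\lambda\le2L$, $1/S\le2L$ and $Dp\le4L^2$. Consequently $V$, $N$ and $A/D$ are all $e^{O(L)}$, and Lemma 6 proves the theorem. ∎

### B.2 Proof of Theorem 2: Budget Optimality

We build two streams by moment matching (Cai and Low, 2011; Wu and Yang, 2016). We then bound the information that an adaptive procedure obtains per unit of cost.

**Lemma 8 (Signed measure).** There is an absolute constant $M$ with the following property. For all integers $J\ge1$ and $K\ge2$, there is a finitely supported signed measure $\nu_0$ on $[0,K^2/J]$ that annihilates polynomials of degree at most $K$ and satisfies
$$\int(1+x)\,|\nu_0|(dx)\le M,\qquad\int e^{-x}\nu_0(dx)\ge e^{-20J}.$$

*Proof.* Take the nodes $\mathcal X=\{2/J,3/J\}\cup\{j^2/J:1\le j\le K\}$. Set $\nu_0(\{0\})=1$ and
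$$\nu_0(\{x\})=-\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x}\qquad(x\in\mathcal X).$$
Lagrange interpolation at $0$ gives the annihilation property.

At the node $j^2/J$, the other square nodes contribute a factor of modulus $2(K!)^2/((K-j)!(K+j)!)\le2$. The weight there is thus at most $12/|(j^2-2)(j^2-3)|$ in modulus. The weights at $2/J$ and $3/J$ are bounded because $\prod_i i^2/|i^2-2|$ and $\prod_i i^2/|i^2-3|$ converge. This proves the first inequality.

Let $\Sigma$ be a sum of independent exponential variables with rates $x\in\mathcal X$. The standard formula for its distribution function gives $\int e^{-x}d\nu_0=\mathbb P(\Sigma\le1)$. If every rate is increased by $25J$, the mean of $\Sigma$ becomes at most $2/25+\pi/10<1/2$. Under these new rates, $\Sigma\le1$ with probability at least $1/2$. Changing measure back and using the product formula for $\sinh$,
$$\mathbb P(\Sigma\le1)\ge\frac12\prod_{x\in\mathcal X}\Big(1+\frac{25J}x\Big)^{-1}\ge\frac12\cdot\frac{5\pi J}{\sinh(5\pi J)}\cdot\frac1{126J^4}\ge e^{-20J}.\qquad∎$$

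**The hard streams.** Put $n=\lfloor D/4\rfloor\ge D/8$, $\alpha_0=\min\{\alpha,1-\alpha\}$ and $\nu=\alpha_0\nu_0/M$. The measure $(1+x)|\nu|$ has mass at most $\alpha_0$. By adding atoms at $0$ and $\infty$, we complete it to a probability measure $\mu$ with $\int e^{-x}d\mu=\alpha$. Define
$$\mu_\pm=\mu\pm\theta\nu,\qquad \theta=\frac{9\varepsilon}{\int e^{-x}d\nu}\le\frac{9M}{\alpha_0}e^{20J}\varepsilon . \tag{7}$$
All our choices will have $\theta\le1/2$. Then $\mu_\pm$ are probability measures, and
$$(1+x)|\nu|\le\mu\le2\mu_+ . \tag{8}$$

In stream $\pm$, each task independently draws a hidden intensity $x\sim\mu_\pm$. The steps in its *window* $\{n+1,\dots,2n\}$ succeed independently with probability $1-e^{-x/n}$. All other steps fail. Hence $\mathbb P_\pm(T_t>D)=\alpha\pm9\varepsilon$. The predictor is $q_t(a)=\lfloor(D+1)a\rfloor$.

Let $\mathbb P_\pm$ also denote the laws of the procedure's transcript, including its random seed. Let $\mathbb P^{i,x}$ be the law when task $i$ has intensity $x$ and all other tasks follow $\mu_+$. Define
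$$I_i=\Big\|\int\mathbb P^{i,x}\,\nu(dx)\Big\|_1 .$$

**Lemma 9 (Information required).** Every $\varepsilon$-calibrated procedure, and every decision rule as in Theorem 2, satisfies $\sum_iI_i\ge1/(16\theta^2)$.

*Proof.* In both streams, either $b_t<1/2$ or $b_t=1$. The expected pinball loss is therefore convex with slope $\mp9\varepsilon$ on $[1/2,1]$. Let $z_t$ be $2a_t-1$ clipped to $[0,1]$. The excess expected loss of $a_t$ is at least $9\varepsilon z_t/2$ in stream $-$ and at least $9\varepsilon(1-z_t)/2$ in stream $+$.

Since $a_t$ is independent of the labels of task $t$, the two average regrets sum to at least $\frac{9\varepsilon}2(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))$. So (1) forces $\mathrm{TV}>1/2$, as does a successful decision rule. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\ge1/2$.

Given the seed, the probability of a transcript is the probability that the purchased verdicts take their recorded values. This factors over tasks, so $d\mathbb P_-/d\mathbb P_+=\prod_iR_i$. Here $R_i$ is the density, relative to $\mathbb P_+$, of the law in which only task $i$ is switched to $\mu_-$. In particular,
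$$\mathbb E_+R_i=1,\qquad \mathbb E_+|R_i-1|=2\theta I_i .$$
Since $|\nu|\le\mu$, we also have $R_i\ge1/3$ and $|R_i-1|\le4\theta$. Using $z-1-\log z\le(z-1)^2$ for $z\ge1/3$,
$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le\sum_i\mathbb E_+(R_i-1)^2\le8\theta^2\sum_iI_i .\qquad∎$$

**Isolating one task.** Fix $i$. Let $\omega$ collect the seed and all labels and verdicts outside the window of task $i$. Its law under $\mathbb P^{i,x}$ does not depend on $x$. It determines the event $A_i$ that task $i$ is run into its window, and outside $A_i$ it determines the whole transcript. Since $\nu$ has total mass zero and $\|\nu\|_1\le1$, a procedure with expected cost at most $B$ satisfies
$$I_i\le\mathbb P_+(A_i),\qquad\sum_i\mathbb P_+(A_i)\le B/n . \tag{9}$$
Taking $J=1$ and $K=2$ in Lemma 9 already shows that, for every menu,
$$B^*\ge c(\alpha)D/\varepsilon^2. \tag{10}$$

**Lemma 10 (Information supplied).** Put $\Lambda=K^2/J$ and suppose $p=\Lambda/n\le1/2$. Consider a modified run whose transcript agrees with the true one outside an event $F_i\subseteq A_i$. Suppose that, given $\omega$, the modified transcript is a function of records $h_1,\dots,h_n$ collected in the window by a deterministic adaptive rule, and that
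$$\mathbb E_p\prod_{k=1}^n|1+z\psi(h_k)|\le H\qquad\text{for all complex }|z|\le5p .$$
Here $\mathbb E_p$ gives the window independent Bernoulli$(p)$ labels. Then
$$I_i\le2^{-K}H\,\mathbb P_+(A_i)+2\int\mathbb P^{i,x}(F_i)\,|\nu|(dx).$$

*Proof.* Replacing the true transcript by the modified one changes $\mathbb P^{i,x}$ by at most $2\mathbb P^{i,x}(F_i)$ in $L^1$. This accounts for the last term. Values of $\omega$ outside $A_i$ contribute nothing, so fix $\omega\in A_i$.

At intensity $x$, the records have law
$$\mathbb Q_x(h_1,\dots,h_n)=\prod_kP_p(h_k)\big(1+z\psi(h_k)\big),\qquad z=1-e^{-x/n}-p .$$
This is an entire $\ell^1$-valued function of $x$. For $|x|\le2\Lambda$ we have $|z|\le e^{2p}-1+p\le5p$, so $\|\mathbb Q_x\|_1\le H$. By Cauchy's estimate, its $j$th Taylor coefficient has norm at most $H(2\Lambda)^{-j}$. The measure $\nu$ annihilates the terms with $j\le K$ and is supported on $[0,\Lambda]$. Therefore $\|\int\mathbb Q_x\,\nu(dx)\|_1\le H\sum_{j>K}2^{-j}=2^{-K}H$. ∎

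We now prove Theorem 2 in four steps.

**Step 1: Parameters.** Put
$$L'=\min\{L,\sqrt{D\lambda}\},\qquad J=\lfloor\lambda/80\rfloor,\qquad K=\lfloor10^{-6}L'\rfloor .$$
By (7), $\theta\le(9M/\alpha_0)\varepsilon^{3/4}$. Choose $\varepsilon_0$ so that $J\ge\max\{1,\lambda/160\}$ and $\theta^2\le\varepsilon/1000$. Lemma 9 then gives $\sum_iI_i\ge62/\varepsilon$.

If $K\le J$, then $L'\le10^6\lambda$. In this case use the streams with $K$ replaced by $2$. By (9), $B\ge D/\varepsilon\ge D\exp(10^{-6}L')$, as required.

Now assume $K>J$. Then $K\ge2$ and $1\le\Lambda\le n/2$, so $1/D\le p\le1/2$. Put
$$\rho=4\lambda/L',\qquad b=e^{L'/4},\qquad\kappa=1000\,p\rho/b .$$
These choices give $\Lambda\rho\le K/1000$ and $n\kappa\le K/b\le e^{-K/2}$.

**Step 2: Skill is expensive.** Every test satisfies
$$S_\sigma(p)\le\rho\big(1+\operatorname{cost}(\sigma)/b\big). \tag{11}$$
Otherwise, dilution would give a test with skill exactly $\rho$ and cost at most $b$. Its objective in (5) would be at most
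$$\log(1+b)+8\Lambda\rho+L'/4<L'\le L,$$
a contradiction.

**Step 3: Adaptivity across steps does not help.** Fix $|z|\le5p$, and give a record the payoff
$$\Phi(h)=|1+z\psi(h)|\,e^{-\kappa\,\mathrm{price}(h)} .$$
Consider a test that never spends more than $1/\kappa$. Write $w=z\psi$ and $y=1-e^{-\kappa\,\mathrm{price}}$. Then
$$\mathbb E_pw=0,\qquad \mathbb E_p|w|^2\le50\,pS_\sigma(p),\qquad \kappa\,\mathrm{price}/2\le y\le1 .$$
We have $|1+w|\le1+\operatorname{Re}w+|w|^2/2$. Considering $|w|\le1/2$ and $|w|>1/2$ separately also gives $|1+w|\,y\ge y/2-2|w|^2$. Hence
$$\mathbb E_p\Phi\le1+125\,pS_\sigma(p)-\frac\kappa4\,\mathbb E_p[\mathrm{price}]\le1+125\,p\rho . \tag{12}$$
The second inequality uses (11) and $\operatorname{cost}(\sigma)\le2\,\mathbb E_p[\mathrm{price}]$.

Let $v(h)$ be the supremum of $\mathbb E_p[\Phi(\text{final record})\mid h]$ over all ways of continuing from $h$ with total price at most $1/\kappa$. Then $v\ge\Phi$, and no admissible purchase increases $v$ in conditional expectation. By (12), $v(\varnothing)\le1+125p\rho$.

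Under $\mathbb E_p$ the steps are independent, and each purchase changes only one record. So $\prod_kv(h_k)$ is a supermartingale, however the purchases are interleaved. Any rule that spends at most $1/\kappa$ on verdicts in the whole window therefore satisfies
$$\mathbb E_p\prod_k|1+z\psi(h_k)|\le e\,\mathbb E_p\prod_k\Phi(h_k)\le e\,(1+125p\rho)^n\le e^{1+K/8}.$$

**Step 4: Conclusion.** Modify the run by stopping it just before its spending on verdicts in window $i$ would exceed $1/\kappa$. Let $F_i$ be the event that this happens, and let $C_i$ be the true run's spending on those verdicts. Markov's inequality gives $\mathbb P^{i,x}(F_i)\le\kappa\,\mathbb E^{i,x}C_i$. By Lemma 10, Step 3 and (8),
$$I_i\le e^{1-K/2}\,\mathbb P_+(A_i)+4\kappa\,\mathbb E_+C_i .$$
Summing over $i$ yields $62/\varepsilon\le7(B/n)e^{-K/2}$. Thus
$$B\ge De^{K/2+\lambda}\ge D\exp(10^{-6}L'/2).\qquad∎$$

### B.3 Proof of Corollary 3: One Auditor

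For any menu, let $S(p)$ be the skill of buying every verdict. Conditional Jensen gives $S_\sigma\le S$ for all $\sigma$. Moreover,
$$\frac{S(p)}{1-p}=\sum_h\frac{(P_1(h)-P_0(h))^2}{P_0(h)/p+P_1(h)-P_0(h)}$$
is nondecreasing in $p$.

Fix $p_0\le1/2$. For $p\le p_0$, the last term of (5) is at least $\lambda/(2S(p_0))$. For $p\ge p_0$, the last two terms sum to at least $2\sqrt{Dp_0\lambda}$. Hence
$$L\ge\min\Big\{2\sqrt{Dp_0\lambda},\ \frac{\lambda}{2S(p_0)}\Big\}. \tag{13}$$

For a free auditor, take $p_0=p_*$ in (13) and $p=p_*$ in (5). This gives
$$\frac{\lambda}{2S(p_*)}\le L\le\frac{2\lambda}{S(p_*)}\le\sqrt{2D\lambda}.$$
Theorems 1 and 2 now prove the first claim.

For the table, put $y=p\,dP_1/dP_0$, so that $\pi=y/(1-p+y)$. Then
$$S(p)=\frac{\mathbb E_1\pi-p}{1-p},\qquad \tfrac12\min\{1,y\}\le\pi\le2\min\{1,y\}. \tag{14}$$
Let $p\to0$. In the first row, dominated convergence gives $\mathbb E_p\psi^2\to\chi^2$, so $S(p)\sim\chi^2p$. In the second row, (14) gives $S(p)\asymp p^u$. In the third row, $\mathbb E_1\pi\to r$, so $S(p)\to r$. Solving for $p_*$ gives the stated rates. ∎

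### B.4 Proof of Theorem 4: Panel Threshold

The next lemma adds randomized halting to the classical unbiased product estimator (Dvir et al., 2012).

**Lemma 11 (Unbiased audit).** Suppose a test flags failed steps with known probability $f'\le1/D$ and successful steps with known probability $r'\ge2/3$. Then there is an unbiased audit, bounded by $e^2$, that tests at most three successful steps in expectation.

*Proof.* Test steps $1,\dots,U$ in order. After each flag, continue with probability $(1-r')/r'$, and otherwise halt and return $0$. If the audit never halts, return
$$(-1)^{\#\text{flags}}\Big(\frac{r'}{r'-f'}\Big)^U .$$
The output is a product of independent per-step factors. A step flagged with probability $u$ contributes a factor with mean $(r'-u)/(r'-f')$. This equals $1$ for a failure and $0$ for a success, so the audit is unbiased. Its output is bounded by $(1-3/(2D))^{-D}\le e^2$. Each tested success halts it with probability $2r'-1\ge1/3$. ∎

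**Part 1.** We use Wald's (1945) sequential test. Buy verdicts until their summed log-likelihood ratio leaves $(-\log6,\log D)$ or the panel is exhausted. Flag the step if the sum reaches $\log D$.

By Ville's inequality, a failure is flagged with probability at most $1/D$, and a success exits at the lower end with probability at most $1/6$. Since $\beta\,\mathrm{KL}>1$, the full sum for a success exceeds $\log D$ with probability tending to one. Hence $r'\ge2/3$ for large $D$.

On a failure, the expected number of purchases is at most
$$\sum_{j\ge0}P_0(W_1+\dots+W_j>-\log6)\le\sqrt6\sum_{j\ge0}\big(\mathbb E_0e^{W/2}\big)^j=O(1).$$
The audit of Lemma 11 thus costs $O(D)+3m=O(D)$ in expectation. Lemma 6 gives the upper bound, and (10) gives the lower bound.

**Part 2.** The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi'(0)=\mathrm{KL}>0$. It follows that $0<\xi<1/3$. By the definition of $\xi$, the concave function $u(1-2\xi)-\beta\varphi(u)$ has maximum $\xi$ on $[0,1]$, attained at some $u_*>0$.

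Put $p_0=D^{-(1-2\xi)}$ and $y=p_0e^{W_1+\dots+W_m}$. Then
$$\mathbb E_1\min\{1,y\}\le\mathbb E_1y^{u_*}=D^{-\xi+o(1)} .$$
For the reverse bound, tilt $P_1$ by $y^{u_*}$. Under the tilted law, $\log y/\log D$ converges in probability to $\beta\varphi'(u_*)-(1-2\xi)$. This limit is zero if $u_*<1$ and nonpositive if $u_*=1$. In both cases $\min\{1,y\}/y^{u_*}=D^{o(1)}$ with tilted probability tending to one. Thus $\mathbb E_1\min\{1,y\}=D^{-\xi+o(1)}$.

Since $\xi<1-2\xi$, (14) gives $S(p_0)=D^{-\xi+o(1)}$. Evaluating (5) at $p_0$, with the test that buys every verdict, shows $L\le D^{\xi+o(1)}$. Inequality (13) gives the matching lower bound. Theorems 1 and 2 finish the proof. ∎

### B.5 Proof of Theorem 5: Trusted Checks

**Upper bound.** Buy a trusted check whenever the free auditor passes a step, and flag the step if the check confirms it. Lemma 11 applies with $f'=0$ and $r'=r$. Each audit uses at most $D$ steps and, in expectation, at most $fD+3$ checks. Lemma 6 requires $O(\varepsilon^{-2})$ audits.

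**Lower bound.** Use the hard streams with $J=1$ and $K=\lfloor(fn/500)^{1/3}\rfloor$. Then $\theta=O_\alpha(\varepsilon)$. If $K<2$, then $fD$ is bounded. In that case the second alternative follows from (10), whose proof counts only agent steps.

Assume $K\ge2$, so that $p=K^2/n\le1/2$. Modify the run by answering "failure" to every trusted check in window $i$. Given $\omega$, the modified transcript is a function of the $n$ free verdicts in that window. One free verdict passes with probability $f+p(r-f)\in[f,3/4]$, so $\mathbb E_p\psi^2\le4/f$. For $|z|\le5p$,
$$\big(\mathbb E_p|1+z\psi|\big)^n\le(1+50p^2/f)^n\le e^{K/10}.$$

The two runs differ only on the event $F_i$ that some trusted check in the window finds a success. Given $x$ and the free verdicts, the labels are independent, and each equals $1$ with probability at most $x/(nf)$. If $G_i$ counts the checks on task $i$, then
$$\mathbb P^{i,x}(F_i)\le\frac{x}{nf}\,\mathbb E^{i,x}G_i .$$
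The factor $x$ is absorbed by (8), which gives $x|\nu|\le2\mu_+$. Lemmas 9 and 10 and (9) now yield
$$\frac1{16\theta^2}\le\sum_iI_i\le\frac Bn\,e^{-K/2}+\frac{4G}{nf}.$$
One of the two terms on the right is at least half of the left side, which proves the theorem. ∎

## C Additional Related Work

Davidov et al. (2025) and Feldman and Romano (2026) allocate budgets for offline time-to-event calibration, taking the auditor's verdict as the definition of the event. Einbinder et al. (2024) study conformal prediction when the response itself is corrupted. Prediction-powered inference (Angelopoulos et al., 2023) combines cheap and trusted labels, and Theorem 5 bounds what any such combination can achieve for a first-success time. Sarkar and Baichoo (2026) study the cost of certifying test-time scaling curves. Wu et al. (2026) study when to stop a noisy verify-and-repair loop.

Several of our tools have clear precedents. The contour in Lemma 7 follows the three-lines geometry that Polyanskiy et al. (2017) used for erasures, and they also analyze a smoothed estimator for that channel. Sequential querying is known to compute a noisy OR at constant cost per bit (Feige et al., 1994), which anticipates part 1 of Theorem 4. The product supermartingale in Appendix B.2 is modeled on direct product theorems for query complexity (Drucker, 2012; Ben-David and Blais, 2025). To our knowledge, formula (5), its lower bound against adaptive purchasing, the panel exponent, and the lower bound on trusted checks are new.
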